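# Learning Latent-Variable Graphical Models of Any Treewidth with Local Reset Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Gordon proved that predictive belief propagation consistently estimates conditional queries in a latent-variable graphical model. We show that their algorithm can need $e^{\Omega(\sqrt n)}$ samples on a grid of $n$ sites, and we give an algorithm whose sample size does not depend on treewidth. It applies to discrete models of bounded degree with positive potentials and unknown, well-conditioned emission matrices. From $O(n^2/\varepsilon^2)$ samples it answers all conditional queries simultaneously to relative error $\varepsilon$, even when the evidence is exponentially rare. This sample size is optimal. We need no rank condition on the interactions, no correlation decay and no identifiability of the parameters. On planar graphs and lattices, learning takes time linear in the size of the data. Queries are answered by message passing on the original junction tree.

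## 1 Introduction

A latent-variable graphical model is usually learned in order to answer queries about some observable variables given others. Predictive belief propagation (PBP), due to Wang and Gordon (2020), does this without recovering the latent parameters. It builds a junction tree and learns one linear operator per separator by instrumental regression. Their main theorem states that the resulting estimate of any conditional query is statistically consistent.

This leaves three problems. First, the regressions take place on separators, so their dimension grows exponentially with treewidth. Second, finite-sample bounds for related spectral methods diverge as the interactions approach singularity. Third, bounds in total variation do not control conditioning on rare evidence, and evidence on many variables is typically exponentially rare.

We solve all three problems for the class of models defined in Section 2. Our results are as follows.

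(1) We give an algorithm that estimates every probability to relative error $\varepsilon$ from $O(n^2/\varepsilon^2)$ samples, on every graph of bounded degree (Section 4, Theorem 1).

(2) We show that learning takes linear time on graphs that exclude a fixed minor and on lattices of fixed dimension. On any graph of treewidth $w$, learning and inference take time $2^{O(w)}\mathrm{poly}(n/\varepsilon)$ (Section 4, Theorem 2).

(3) We extend the guarantee to directed models, rectangular emission matrices and small clusters of latent variables that have no observation of their own (Section 5).

(4) We prove that every estimator needs $\Omega(n^2/\varepsilon^2)$ samples, and that PBP needs $e^{\Omega(\sqrt n)}$ on a grid (Section 6).

### Related Work

For hidden Markov models, Hsu, Kakade and Zhang (2012) give total variation bounds, and Foster, Rodu and Ungar (2012) state relative-error bounds. Both depend on the smallest singular value of a moment matrix. The bound of Parikh et al. (2012) for latent junction trees is in total variation, depends on such singular values, and is exponential in the clique size. Exhaustive hypothesis selection needs only polynomially many samples in total variation, but it takes exponential time and does not control rare evidence.

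Treewidth has been avoided under other assumptions. Abbeel, Koller and Ng (2006) treat fully observed models. Goel, Kane and Klivans (2019) treat Ising models with missing entries or known flip rates. Anandkumar and Valluvan (2013) require large girth and correlation decay. Chaganty and Liang (2014), whose setting is closest to ours, require three conditionally independent full-rank views of each latent variable. We require one view, which in general does not identify the parameters.

Our way of combining incompatible local fits is adapted from quantum state learning. Local inversions were used by Huang et al. (2024). Replacing regions in layers and keeping only the backward light cone is due to Landau and Liu (2024); see also Kim, Kim and Ranard (2024). Their error analyses use the fact that quantum operations do not increase distances. Our gates are not unitary, and their product can have exponentially large norm. The new ingredients here are Lemma 1 and the weighted norm of Appendix A.2, which together give pointwise relative error.

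## 2 Formulation of the Learning Problem

Let $G=(V,E)$ be a known graph with $n$ sites and maximum degree $\Delta$. Site $v$ carries a latent variable $H_v$ and an observable variable $X_v$, both with values in $[d]$. The latent and observable distributions are

$$\mu(h)\propto\prod_c\psi_c(h_c),\qquad P(x)=\sum_h\mu(h)\prod_v O_v(x_v\mid h_v),$$

where $c$ ranges over the nonempty cliques of $G$. We use one alphabet size only to simplify notation.

Fix $d,b\ge2$. We assume that the unknown parameter $\theta^*=(O,\psi)$ lies in the set $\Theta(b)$ defined by two conditions:

- Every potential $\psi_c$ takes values in $[1/b,1]$.
- Every $O_v$ is column-stochastic and invertible, and the entries of $O_v^{-1}$ have absolute value at most $b$.

The potentials may be singular or arbitrarily close to constant. They may also be strong enough to create long-range order. Examples include hidden Markov chains and trees, coupled hidden Markov models, and hidden Ising and Potts fields at any fixed temperature. Some lower bound on local probabilities is unavoidable, since conditioning on a value of probability $p$ can require order $1/p$ samples.

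**Input:** the graph $G$, the bound $b$, and $N$ independent samples from $P$.

**Output:** a representation of a distribution $Q$ such that

$$|Q(x)-P(x)|\le\varepsilon P(x)\qquad\text{for every }x\in[d]^V.\tag{1}$$

For all events $\mathcal F,\mathcal E$ with $P(\mathcal E)>0$, (1) implies

$$\tfrac{1-\varepsilon}{1+\varepsilon}\,P(\mathcal F\mid\mathcal E)\le Q(\mathcal F\mid\mathcal E)\le\tfrac{1+\varepsilon}{1-\varepsilon}\,P(\mathcal F\mid\mathcal E).$$

## 3 Local Reset Tests

### Preliminaries

**Registers.** A register is a copy of $\mathbb R^d$ attached to a site. We view $P$ as a vector in the tensor product of one register per site, and write $P_B$ for its marginal on $B\subseteq V$. An operator *acts on* $B$ if it is the identity on the registers of all other sites. We write $O_B=\bigotimes_{v\in B}O_v$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Neighborhoods and constants.** Let $B^{+r}$ be the set of sites within distance $r$ of $B$, and let $B_v=\{v\}^{+2}$. Our algorithm makes $L$ passes, where $L=2$ suffices for every graph. A set is *bounded* if its size is at most a function of $\Delta$ and $L$. The letter $C$ denotes constants of size at most $(db)^{a(\Delta,L)}$ for some function $a$, and may change from line to line. The $O(\cdot)$ notation treats $d,b,\Delta,L$ as fixed.

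### Difficulty Facing Local Learning

To avoid large separators, we want to use only small marginals. There are two obstacles. Different regions may be fitted equally well by incompatible parameters, so local fits cannot simply be pasted together. Moreover, $O_V^{-1}$ can have exponentially large norm, so a small error in the observable distribution need not be small in latent coordinates.

### The Central Idea

We write $P$ as a product of commuting local operators applied to a product vector. We then test, one site at a time, whether candidate operators can detach the site and attach it again without changing the distribution. The error in each test turns out to be a small *local operator* applied to $P$. Moving it to latent coordinates therefore costs only a constant factor.

### Definition of Reset Operators

**Definition 1.** For a parameter $\theta=(O,\psi)$, define the **gates** and **seeds**

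$$T_c=O_c\,\mathrm{diag}(\psi_c)\,O_c^{-1},\qquad \xi_v=O_v\mathbf 1/d.$$

The gates of one parameter commute. With $T_{[v]}=\prod_{c\ni v}T_c$, the **reset operator** at $v$ is

$$R_v(\theta)=T_{[v]}\,(\xi_v\mathbf 1^{\top})\,T_{[v]}^{-1},$$

where the middle factor acts on $v$ alone. Thus $R_v(\theta)$ acts on $\{v\}^{+1}$.

For the true parameter, $P\propto\big(\prod_cT_c\big)\bigotimes_u\xi_u$. Hence $T_{[v]}^{-1}P$ has the tensor factor $\xi_v$ at $v$. Since $\mathbf 1^\top\xi_v=1$, we get $R_v(\theta^*)P=P$. Marginalizing gives

$$R_v(\theta^*)P_{B_v}=P_{B_v}.\tag{2}$$

**Definition 2.** Given the empirical marginal $\widehat P_{B_v}$, the **residual** of $\theta$ at $v$ is

$$r_v(\theta)=\|(I-R_v(\theta))\widehat P_{B_v}\|_1.$$

The sites at distance two from $v$ play the part of the instruments in PBP.

### Relationship between Local and Global Errors

**Lemma 1.** *Let $M$ be any operator acting on a bounded set $B$. There is an operator $E$ acting on $B^{+1}$ such that*

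$$MP=EP\qquad\text{and}\qquad\|E\|\le C\,\|MP_{B^{+1}}\|_1 .$$

The proof is in Appendix A.1. The operator $M$ itself need not be small, and it need not be related to the true parameter.

## 4 Main Algorithm

### The Learning Algorithm

**Step 1. Cover Construction.** Choose sets with $V=U_1\cup\dots\cup U_L$, and put

$$A_j=U_j^{+2L},\qquad K_j=(U_1\cup\dots\cup U_j)^{+2(L-j)},\qquad K_0=\emptyset.$$

Any choice gives the statistical guarantee. Theorem 2 describes choices that make Step 3 fast.

**Step 2. Table Estimation.** Compute $\widehat P_{B_v}$ for every site $v$.

**Step 3. Local Fitting.** For each $j$, find $\theta_j\in\Theta(2b)$ such that

$$\sum_{v\in A_j}r_v(\theta_j)\le\min_{\theta\in\Theta(b)}\sum_{v\in A_j}r_v(\theta)+\frac n{\sqrt N}.\tag{3}$$

Different fits are not required to agree where they overlap.

**Step 4. Assembly.** Start with no registers. For $j=1,\dots,L$, do the following, using the gates and seeds of $\theta_j$.

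- (a) For each clique $c$ that meets $A_j$ and satisfies $c\subseteq K_{j-1}$, apply $T_c^{-1}$ to the current registers of $c$.
- (b) Give each $v\in A_j$ a new register $(v,j)$ holding $\xi_v$. It becomes the current register of $v$. Older registers are retained.
- (c) For each clique $c$ that meets $A_j$ and satisfies $c\subseteq K_j^{+1}$, apply $T_c$ to the current registers of $c$.

The required registers exist because $K_j^{+1}\subseteq A_1\cup\dots\cup A_j$.

**Output.** Let $\Phi$ be the resulting vector, stored as its list of seeds and gates. Call the final current registers the *output registers*. Let $\Phi_x$ be the vector obtained by fixing their indices to $x$, and let $\bar\Phi=\sum_x\Phi_x$. The estimate is

$$Q(x)=\frac{\langle\bar\Phi,\Phi_x\rangle}{\langle\bar\Phi,\bar\Phi\rangle}.\tag{4}$$

For $L=1$, this is simply the graphical model with parameter $\theta_1$.

### The Inference Algorithm

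**Step 1. Factor Construction.** Expand $\langle\bar\Phi,\Phi_x\rangle$ as a sum over the register indices before and after each gate, in two copies of the circuit. At most $2L\cdot2^\Delta$ gates touch a site in each copy. We can therefore bundle all indices at $v$ into one variable $z_v$ with at most $C$ values. Every gate acts on a clique, so

$$\langle\bar\Phi,\Phi_x\rangle=\sum_z\prod_c g_c(z_c)\prod_v\mathbf 1\{\mathrm{out}(z_v)=x_v\}.$$

Here $\mathrm{out}(z_v)$ is the output index in the second copy. The $g_c$ are explicit, possibly signed, factors on the original graph $G$.

**Step 2. Message Passing.** Multiply in the evidence indicators and run division-free sum-product on a junction tree of $G$.

**Step 3. Computing the Answer.** Read off the marginal of the query variable and normalize it.

### Guarantees

**Theorem 1.** *Let $G$ be any graph of maximum degree $\Delta$, let $\theta^*\in\Theta(b)$, and let $\varepsilon,\zeta\in(0,1)$. If*

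$$N\ge \frac{C\,n^2\log(2/\zeta)}{\varepsilon^2},$$

*then with probability at least $1-\zeta$, (4) defines a probability distribution that satisfies (1).*

Call $U_1,\dots,U_L$ an **$(L,m)$-cover** if each $U_j$ is a union of pieces that have at most $m$ sites each and lie at pairwise distance greater than $4L+2$. The cover and the junction tree depend only on $G$, and we regard both as given.

**Theorem 2.** *With an $(L,m)$-cover, learning takes time $O(nN)+n\,2^{O(m)}\,\mathrm{polylog}\,N$. With a junction tree of width $w\ge1$, a query takes $n\,2^{O(w)}$ arithmetic operations. The following covers exist:*

1. *a $(2,O(w))$-cover for every graph of treewidth at most $w$;*
2. *a $(3,O(1))$-cover for every graph that excludes a fixed minor, including every planar graph;*
3. *a $(D+1,O(1))$-cover for every graph on a subset of $\mathbb Z^D$ with edges of bounded length, for fixed $D$.*

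The proofs are in Appendices A.2 and A.3.

## 5 Extending to Other Latent Structures

**Fewer latent than observable states.** Suppose $O_v$ is $d\times k$ with $k<d$, and that its entries and its smallest singular value are at least $1/b$. We reduce this to the square case by splitting a state.

Let $o$ be the first column of $O_v$. Let $y_1,\dots,y_{d-k}$ be an orthonormal basis of the orthogonal complement of its range. Put

$$u_i=y_i-(\mathbf 1^\top y_i)\,o,\qquad u_0=-\sum_{i\ge1}u_i.$$

Split the first latent state into $d-k+1$ equally likely copies, with emission columns $o+u_i/(2bd^2)$ for $0\le i\le d-k$. The copies inherit the potentials of that state, with its singleton potential divided by $d-k+1$.

The new columns are probability vectors whose average is $o$, so $P$ is unchanged. Every old column and every $y_i$ is a combination of the columns of the new matrix with coefficients of size $\mathrm{poly}(b,d)$. The new model therefore lies in $\Theta(\mathrm{poly}(b,d))$. Its interactions are singular, which Theorem 1 allows.

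**Directed models.** A Bayesian network of bounded degree on the latent variables, with conditional probabilities bounded below, satisfies our assumptions after moralization.

**Latent variables without observations.** Suppose such variables form connected clusters of constant size. Summing out a cluster leaves a potential on its neighbors whose values lie within a constant ratio of each other. The assumptions then hold with larger constants $\Delta$ and $b$.

The last two reductions add edges only between sites at constant distance. The constructions in Appendix A.3 work for any constant separation, so Theorem 2 carries over as well.

## 6 Lower Bounds

The first bound shows that Theorem 1 is optimal in $n$ and $\varepsilon$.

**Theorem 3.** *Let $G$ be any graph, let $d=b=2$, and let $\varepsilon\le1/10$. Any estimator that achieves (1) with probability at least $3/4$ for every $\theta^*\in\Theta(2)$ needs $N\ge n^2/(10^4\varepsilon^2)$.*

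The second shows that a better analysis of PBP could not give Theorem 1.

**Theorem 4.** *There is a model in $\Theta(3)$ on the $\sqrt n\times\sqrt n$ grid, with $d=2$, for which the following holds. Run PBP on any junction tree with one observable per leaf, with any core groups, instruments and features, using ridge or minimum-norm least-squares regression. If its estimate of the joint probabilities satisfies (1) with $\varepsilon=1/2$, then $N\ge e^{\Omega(\sqrt n)}$.*

The proofs are in Appendices A.4 and A.5.

## 7 Conclusion

For positive models of bounded degree with invertible emissions, we have strengthened consistency to an optimal finite-sample guarantee that holds for all queries at once. Treewidth affects the cost of inference, but it does not affect the amount of data required.

The result has limits. It assumes more about the model than a consistency statement does, and it covers only discrete variables. The constants grow quickly with the degree, and we make no claim about practical speed. We do not know whether learning is possible in polynomial time on all graphs of bounded degree, including expanders.

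## Appendix

### A.1 Proof of Lemma 1

Each site lies in at most $2^\Delta$ cliques. Hence, if $h$ and $h'$ differ only on a bounded set,

$$\mu(h')\le C\mu(h).\tag{5}$$

In particular, every entry of the marginal of $\mu$ on a bounded set is at least $1/C$.

Write $S=B^{+1}$ and $\tilde M=O_B^{-1}MO_B$, using the true emission matrices. Define

$$g(h)=\frac{(\tilde M\mu)(h)}{\mu(h)}=\sum_{h'_B}\tilde M(h_B,h'_B)\,\frac{\mu(h'_B,h_{V\setminus B})}{\mu(h)}.$$

Only cliques that meet $B$ survive in the ratio, so $g$ depends only on $h_S$. Summing the identity $\tilde M\mu=g\mu$ over the sites outside $S$ gives

$$g\mu_S=\tilde M\mu_S=O_S^{-1}MP_S.$$

Since $\mu_S\ge1/C$ entrywise, $\|g\|_\infty\le C\|MP_S\|_1$. The operator $E=O_S\,\mathrm{diag}(g)\,O_S^{-1}$ has the required norm, and $EP=O_V(g\mu)=O_V\tilde M\mu=MP$. ∎

### A.2 Proof of Theorem 1

**Part 1. The fits nearly pass the population tests.** Define

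$$\delta_v=\|\widehat P_{B_v}-P_{B_v}\|_1,\qquad \eta_{j,v}=\|(I-R_v(\theta_j))P_{B_v}\|_1\quad(v\in A_j).$$

By (2), $r_v(\theta^*)\le C\delta_v$. Also $\eta_{j,v}\le r_v(\theta_j)+C\delta_v$. So (3) gives

$$\eta:=\sum_j\sum_{v\in A_j}\eta_{j,v}\le C\Big(\sum_v\delta_v+\frac n{\sqrt N}\Big).$$

Each table has at most $C$ cells, so $\mathbb E\delta_v\le\sqrt{C/N}$. Changing one sample changes $\sum_v\delta_v$ by at most $2n/N$. By McDiarmid's inequality, with probability at least $1-\zeta$,

$$\eta\le Cn\sqrt{\log(2/\zeta)/N}.\tag{6}$$

The rest of the proof is deterministic.

**Part 2. An auxiliary circuit nearly fixes $P$.** For the analysis only, add an *input register* $(v,0)$ at every site. Let $\Psi=P\otimes\xi$, where $P$ occupies the input registers and $\xi$ is the product of the seeds in all registers $(v,j)$ with $j\ge1$.

Let $T_j$ be the product of the gates of $\theta_j$ over the cliques that meet $A_j$, acting on the input registers. For $v\in A_j$, let $\sigma_{j,v}$ swap the registers $(v,0)$ and $(v,j)$. Define

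$$W_{j,v}=T_j\,\sigma_{j,v}\,T_j^{-1}=T_{[v]}\,\sigma_{j,v}\,T_{[v]}^{-1},$$

where $T_{[v]}$ is formed from $\theta_j$. The second equality holds because the other gates commute with both $\sigma_{j,v}$ and $T_{[v]}$. For fixed $j$ the operators $W_{j,v}$ commute. Their product is $T_j\Sigma_jT_j^{-1}$, where $\Sigma_j=\prod_{v\in A_j}\sigma_{j,v}$. Let $W$ apply these products in the order $j=1,\dots,L$.

The vector $T_{[v]}^{-1}R_v(\theta_j)P$ has the factor $\xi_v(\theta_j)$ in register $(v,0)$. Register $(v,j)$ holds the same vector, so swapping the two has no effect. Thus $W_{j,v}$ fixes $(R_v(\theta_j)P)\otimes\xi$.

Apply Lemma 1 to $M=I-R_v(\theta_j)$. With the resulting operator $E$,

$$(W_{j,v}-I)\Psi=(W_{j,v}-I)(MP\otimes\xi)=(W_{j,v}-I)E\,\Psi.$$

Therefore

$$W_{j,v}\Psi=(I+E_{j,v})\Psi,\qquad\|E_{j,v}\|\le C\eta_{j,v},\tag{7}$$

for an operator $E_{j,v}$ acting on $B_v$.

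We next move these errors through the circuit. Call a product of pairwise commuting invertible operators a *round* if:

- each factor acts on a set of diameter at most two;
- each factor and its inverse have norm at most $C$;
- the number of factors at any site is bounded in terms of $\Delta$.

Inverses and subproducts of rounds are rounds. Suppose we conjugate an operator acting on a bounded set $B$ by a round. All factors that miss $B$ cancel. The result therefore acts on $B^{+2}$, and its norm has grown by a factor of at most $C$.

List the $W_{j,v}$ in the order of application as $W^{(1)},\dots,W^{(t)}$, with corresponding $E^{(i)}$ and $\eta^{(i)}$. Put $Z_i=W^{(t)}\cdots W^{(i+1)}$. By (7),

$$Z_{i-1}\Psi=Z_i(I+E^{(i)})\Psi=(I+Z_iE^{(i)}Z_i^{-1})\,Z_i\Psi.$$

Each $Z_i$ is a product of at most $L$ rounds. Iterating from $Z_0=W$ gives

$$W\Psi=\prod_{i=1}^t(I+F_i)\,\Psi,\tag{8}$$

where each $F_i$ acts on a bounded set and $\|F_i\|\le C\eta^{(i)}$.

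**Part 3. The assembled circuit is a factor of $W$.** Move all swaps in $W$ to the left. This gives $W=\Sigma W'$ with $\Sigma=\Sigma_L\cdots\Sigma_1$. The circuit $W'$ is Step 4 with two changes: the input registers are current at the start, and the containment conditions in (a) and (c) are dropped. The permutation $\Sigma$ carries the contents of the output registers to the input registers.

Call a gate of $W'$ *kept* if Step 4 applies it, and *omitted* otherwise. We prove two statements by induction on $j$.

- (I) After stage (b) of pass $j$, no omitted gate has touched the current register of a site in $K_j^{+1}$.
- (II) After stage (c) of pass $j$, no omitted gate has touched the current register of a site in $K_j$.

Statement (II) is vacuous for $j=0$. For (I), take $v\in K_j^{+1}$. If $v\in A_j$, its register is new. Otherwise $v$ is within distance $2(L-j)+1$ of $U_1\cup\dots\cup U_{j-1}$. Every clique containing $v$ then lies in $K_{j-1}$. So no gate at $v$ is omitted in stage (a), and (II) for $j-1$ gives the claim. Statement (II) follows from (I), because every clique that meets $K_j$ lies in $K_j^{+1}$.

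Gates within one stage commute. By (I) and (II), a kept gate shares no register with an omitted gate from an earlier stage. Hence $W'=J\Gamma$, where $\Gamma$ consists of the kept gates and $J$ of the omitted ones.

The circuit $\Gamma$ does not touch the input registers, and $\Gamma\xi=\Phi$. Since $K_L=V$, statement (II) shows that $J$ does not touch the output registers. Consequently

$$J^{-1}\Sigma^{-1}W\Psi=P_{\rm in}\otimes\Phi,\qquad J^{-1}\Sigma^{-1}\Psi=P_{\rm out}\otimes\chi.$$

The subscripts show which registers hold $P$. The vector $\chi$ lives on the non-output registers, and it is nonzero because $J$ is invertible.

The operator $J^{-1}\Sigma^{-1}$ is a product of at most $3L$ rounds. Applying it to (8) and conjugating each $F_i$ gives

$$Y:=P_{\rm in}\otimes\Phi=\prod_{i=1}^t(I+F'_i)\,(P_{\rm out}\otimes\chi),\tag{9}$$

where each $F'_i$ acts on a bounded set and $\|F'_i\|\le C\eta^{(i)}$.

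**Part 4. A norm for relative error.** Write any vector on all the registers as $y=O_V\tilde y$, with the true emission matrices acting on the output registers. Let $\tilde y_h$ be its slice at output index $h$, and define

$$\|y\|_*=\max_h\frac{\|\tilde y_h\|}{\mu(h)}.$$

Then $\|P_{\rm out}\otimes\chi\|_*=\|\chi\|$.

Let $F$ act on a bounded set $B$. Split $O_B^{-1}FO_B$ into blocks indexed by pairs $(h_B,h'_B)$ of output indices. Each block is an operator on the non-output registers with norm at most $C\|F\|$. By (5),

$$\frac{\|(\widetilde{Fy})_h\|}{\mu(h)}\le C\|F\|\sum_{h'_B}\frac{\mu(h'_B,h_{V\setminus B})}{\mu(h)}\,\|y\|_*\le C\|F\|\,\|y\|_*.$$

Expanding the product in (9) now gives

$$\|Y-P_{\rm out}\otimes\chi\|_*\le\gamma\|\chi\|,\qquad\gamma=e^{C\eta}-1.$$

The entries of $O_V$ are nonnegative. So for every vector $y$ and every output index $x$,

$$\|y_x\|\le\sum_hO_V(x\mid h)\,\|\tilde y_h\|\le P(x)\,\|y\|_*.$$

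It follows that $\|Y_x-P(x)\chi\|\le\gamma P(x)\|\chi\|$ for every $x$.

**Part 5. Normalization.** By (6) and the assumption on $N$, we have $\gamma\le\varepsilon/3$. Put $\bar Y=\sum_xY_x$. Summing the last inequality of Part 4 gives $\|\bar Y-\chi\|\le\gamma\|\chi\|$. Hence

$$\|\bar Y\|\ge(1-\gamma)\|\chi\|>0,\qquad\|Y_x-P(x)\bar Y\|\le2\gamma P(x)\|\chi\|.$$

Since $Y_x=P_{\rm in}\otimes\Phi_x$, replacing $\Phi$ by $Y$ does not change the ratio (4). By Cauchy–Schwarz,

$$|Q(x)-P(x)|=\frac{|\langle\bar Y,\,Y_x-P(x)\bar Y\rangle|}{\|\bar Y\|^2}\le\frac{2\gamma}{1-\gamma}P(x)\le\varepsilon P(x).$$

In particular $Q\ge0$, and $Q$ sums to one by (4). ∎

### A.3 Proof of Theorem 2

**Running time.** Step 2 takes time $O(nN)$, and Step 4 lists $O(n)$ gates of constant size. The query bound is the usual cost of sum-product when each variable takes at most $C$ values.

The residual $r_v$ involves only parameters on $\{v\}^{+1}$. Distinct pieces of $U_j$ have disjoint $(2L+1)$-neighborhoods. So Step 3 splits into one independent problem for each piece, with $O(m)$ real unknowns.

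Add unknowns for the entries of $O_v^{-1}$ and $1/\psi_c$, and for upper bounds on the absolute values in the residuals. The statement that the objective is at most a given threshold on $\Theta(b)$ becomes a system of $O(m)$ polynomial constraints of constant degree. Turn its inequalities into equations with squared slack variables, and then sum the squares of all equations. This leaves one equation of constant degree in $O(m)$ unknowns.

Renegar (1992) shows that solvability over the reals of $s$ polynomial constraints of degree $e$ in $k$ unknowns can be decided in time $(se)^{O(k)}$ times a polynomial in the coefficient length. One decision therefore costs $2^{O(m)}\mathrm{polylog}\,N$.

Bisect first on the threshold and then on each coordinate in turn. With $O(m\log(mN))$ decisions, this locates a point whose objective is within $1/(2\sqrt N)$ of the minimum, to coordinate precision $1/(Cm\sqrt N)$. Round it to rational stochastic matrices and rational potentials. For large enough $C$ the result lies in $\Theta(2b)$. Each residual is $C$-Lipschitz on $\Theta(2b)$, so the rounded point is within $1/\sqrt N$ of the minimum. There are at most $n$ pieces in each pass, which gives (3).

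**Covers.**

1. Alon et al. (2003) prove that a graph of treewidth at most $k\ge1$ and maximum degree at most $e\ge1$ has a two-coloring whose monochromatic components have at most $24ke$ vertices. Apply this to the graph that joins sites at distance at most $10$ in $G$. That graph has bounded degree. It has treewidth $O(w)$, as we see by replacing each bag of $G$ by its $10$-neighborhood. The two color classes form the cover.

2. Bonamy et al. (2024) prove that every proper minor-closed class has asymptotic dimension at most two. That is, for every $r$ there is a $\rho$ such that each graph in the class is covered by three families of sets, where each set has diameter at most $\rho$ in the graph and distinct sets of one family are at distance greater than $r$. Take $r=14$. Bounded degree then bounds the sizes of the sets.

3. Let the edges have $\ell_\infty$-length at most $\ell$, and put $L=D+1$ and $r=(4L+2)\ell$. Let $U_j$ consist of the sites with no coordinate in $[(j-1)r,jr)$ modulo $Lr$. A site has only $D$ coordinates, so it belongs to some $U_j$. Each $U_j$ splits into cubes of side $Dr$ at pairwise graph distance greater than $4L+2$. ∎

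### A.4 Proof of Theorem 3

Put $\tau=1/(13\sqrt N)$. For $s\in\{\pm1\}^n$, let $P_s(x)=\prod_v(1+\tau s_vx_v)/2$. These models lie in $\Theta(2)$, with $O_v=I$.

If $s$ and $s'$ differ in one coordinate, the Kullback–Leibler divergence between their $N$-sample laws is at most $3N\tau^2$. By Pinsker's inequality, the total variation distance is below $0.1$. Assouad's lemma then says that every estimate $\hat s$ has expected Hamming error at least $0.45n$ for some $s$.

Given $Q$, choose any $\hat s$ for which (1) holds with $P=P_{\hat s}$, or an arbitrary $\hat s$ if there is none. Suppose the estimator succeeds, and let $k$ be the Hamming distance between $s$ and $\hat s$. Evaluating both models at $x=s$ gives

$$\Big(\frac{1+\tau}{1-\tau}\Big)^{k}\le\frac{1+\varepsilon}{1-\varepsilon}.$$

So $2\tau k\le3\varepsilon$, and $k\le20\varepsilon\sqrt N$. Failure has probability at most $1/4$, so $0.45n\le20\varepsilon\sqrt N+n/4$. This rearranges to the claim. ∎

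### A.5 Proof of Theorem 4

Take values in $\{\pm1\}$, emissions $O_v=I$, and edge potentials $(2+h_uh_v)/3$.

The joint estimate of PBP is the contraction of its learned tensors along the junction tree. Its root tensor is an average of $N$ rank-one tensors. At every other internal clique, the $N$ targets of its Stage 1B regression are rank-one tensors in the child modes. The Stage 1B predictions lie in the span of these targets, and so does the range of the Stage 2 operator. Hence every internal tensor is a sum of at most $N$ rank-one tensors.

Choose an internal clique none of whose branches contains more than $n/2$ observables. Group its branches into two sides with at least $n/4$ observables each. As a matrix across this cut, the PBP estimate has rank at most $N$.

By the edge-isoperimetric inequality for the grid, $\Omega(\sqrt n)$ edges cross the cut. Greedily choose among them an induced matching of size $t=\Omega(\sqrt n)$, and fix the values of all unmatched sites. After positive row and column scalings, the corresponding submatrix of $P$ is

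$$M=\begin{pmatrix}3&1\\1&3\end{pmatrix}^{\otimes t}.$$

Restriction and scaling preserve relative errors and do not increase rank. So some matrix of rank at most $N$ is within $\|M\|_F/2$ of $M$ in Frobenius norm.

We have $\|M\|_F^2=20^t$, and every squared singular value of $M$ is at most $16^t$. The Eckart–Young theorem gives $20^t-N\,16^t\le20^t/4$. Thus $N\ge\frac34(5/4)^t$. ∎
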